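\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}

\title{The exact convergence rate of minimal residual heavy-ball momentum for tensor least squares problems under the t-product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Block coordinate descent with heavy-ball momentum is studied for tensor least squares problems, with both parameters chosen to minimize the residual. While the block stays fixed, the iteration is solved in closed form, whatever momentum it has inherited from earlier blocks. A rational function of the error and the momentum is conserved, and the error decreases at every step exactly as in the conjugate gradient method for an explicit measure. Hence the iteration terminates or has convergence factor $\exp(-g_E(0))$, where $g_E$ is the Green function of the set on which the conserved function is negative. This determines the rate of conjugate gradients with an arbitrary first direction, which Powell proved in 1976 to be linear unless termination occurs. The conservation law is stable under summable perturbations, uniformly in the dimension and the number of iterations. Square-root acceleration without restarts follows for random blocks that omit sufficiently few slices, and locally for nonlinear plane search and the locally optimal preconditioned conjugate gradient eigensolver.
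\end{abstract}

\section{Introduction}

Consider the tensor least squares problem
\begin{equation}\label{eq:ls}
\min_{\X}\|\mathcal B-\A*\X\|_F^2,\qquad
\A\in\mathbb R^{n_1\times n_2\times n_3},\quad \mathcal B\in\mathbb R^{n_1\times p\times n_3},
\end{equation}
where $*$ denotes the t-product \cite{KM}. Such problems occur in image and video restoration, and $n_3=1$ gives ordinary least squares.

Ji, Ke and Yin \cite{JKY} recently combined randomized block coordinate descent for \eqref{eq:ls} with heavy-ball momentum \cite{Pol}, choosing the step size and the momentum parameter to minimize the residual over a plane. Zeng, Han, Su and Xie \cite{ZHSX} and Lorenz and Winkler \cite{LW} had used this rule in row-action methods, and Zeng, Cai, Han and Xie \cite{ZCHX} used it for sketched least squares. These analyses compare each step with the momentum-free step from the same point, so the gain is expressed through the unknown iterates. For tuned parameters, acceleration was proved by Bollapragada, Chen and Ward \cite{BCW} and by Garg and Derezi\'nski \cite{GD}. The adaptive rule is well understood when there is a single block and no initial momentum, for it is then the conjugate gradient (CG) method.

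After one change of block, however, the momentum is no longer a Krylov vector, and the global orthogonality of CG is lost. This difficulty is an old one. Crowder and Wolfe \cite{CW} showed by example that CG with a wrong first direction can converge linearly. Powell \cite{Pow} proved that it always either terminates or converges only linearly. Golub and Ye \cite{GY} derived bounds from the local orthogonality that remains, and Knyazev and Lashuk \cite{KL} showed that a varying preconditioner can slow CG down to steepest descent. Kuruzov, Dorofeev and Gasnikov \cite{KDG} showed that plane search can fail to accelerate even on functions that are quadratic near the minimizer. On the other hand, Knyazev \cite{Kn} observed that his locally optimal eigensolver, which is also a plane search, converges like CG. To our knowledge, the existing analyses, such as \cite{Ov,BL}, do not prove that rate.

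In this paper the adaptive iteration on a fixed block is solved exactly, for every tensor and every inherited momentum. The main results are the following.
\begin{enumerate}
\item The errors are those of CG for an explicit measure (Theorem~\ref{thm:closed}). The exact convergence factor is given by the Green function of a finite union of intervals, which is read off from the initial data (Theorem~\ref{thm:rate}).
\item Under summable perturbations the convergence factor still exists and has this form. If the perturbations have a small sum and the initial momentum is zero, the CG bound holds for all iterations, with an arbitrarily small loss in the condition number (Theorem~\ref{thm:stable}).
\item Consequently, the method of \cite{JKY} is accelerated when its random blocks omit few slices. Unrestarted plane search and the single-vector form of Knyazev's eigensolver are locally accelerated (Corollaries~\ref{cor:random}--\ref{cor:eig}).
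\end{enumerate}
We do not determine the rate for independent sampling from a balanced partition. Example~\ref{ex:balanced} shows that no general acceleration theorem holds there.

Two earlier ideas are close to ours. Greenbaum \cite{Gr}, building on Paige \cite{Pa}, represented finitely many steps of slightly perturbed CG as exact CG for a matrix with clustered eigenvalues. Theorem~\ref{thm:closed} is an explicit representation of this kind, for all steps and for an initial perturbation of any size. Our conserved function is a spectral invariant of the type known for discrete Neumann systems \cite{MV,Ra}.

Section~\ref{sec:fixed} treats a fixed block, and Section~\ref{sec:pert} treats random blocks and other perturbations. Examples are given in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:con}.

\section{Heavy-ball momentum on a fixed block}\label{sec:fixed}

The method of \cite{JKY} is recalled in Algorithm~\ref{alg}, with the choice of blocks left open.

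\begin{algorithm}[H]
\caption{Block coordinate descent with minimal residual momentum}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\A$, $\mathcal B$ and $\X^{(-1)}=\X^{(0)}$.
\FOR{$k=0,1,2,\ldots$}
\STATE Choose a block $\tau_k\subseteq\{1,\ldots,n_2\}$.
\STATE Set $\mathcal Z_{\tau_k,:,:}=(\A_{:,\tau_k,:})^T*(\mathcal B-\A*\X^{(k)})$, and set the other slices of $\mathcal Z$ to zero.
\STATE Set $\X^{(k+1)}=\X^{(k)}+\alpha_k\mathcal Z+\beta_k(\X^{(k)}-\X^{(k-1)})$, with $\alpha_k,\beta_k\in\mathbb R$ minimizing $\|\mathcal B-\A*\X^{(k+1)}\|_F$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Tensors in $\mathbb R^{n_1\times p\times n_3}$ are written in lower case, and $\ip\cdot\cdot$ and $\|\cdot\|$ are the Frobenius inner product and norm. For a solution $\X_{LS}$ of \eqref{eq:ls}, let
\[
e_k=\A*(\X_{LS}-\X^{(k)}),\qquad M_\tau e=\A_{:,\tau,:}*(\A_{:,\tau,:})^T*e .
\]
The operator $M_\tau$ is symmetric positive semidefinite. Its nonzero eigenvalues are the squared nonzero singular values of the block circulant matrix $\bcirc(\A_{:,\tau,:})$. By the normal equations, step 4 says that
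\begin{equation}\label{eq:proj}
e_{k+1}\ \text{is the orthogonal projection of $e_k$ onto}\ \spn\{M_{\tau_k}e_k,\ e_k-e_{k-1}\}^\perp .
\end{equation}

A \emph{run} is a sequence of consecutive iterations with the same block $\tau$. We write $M=M_\tau$, number the run from $k=0$, and continue it indefinitely. The inherited momentum $e_0-e_{-1}$ may be any tensor orthogonal to $e_0$. The run \emph{terminates} when $Me_k=0$, after which $e_k$ is constant. We assume $Me_0\ne0$.

\begin{lemma}\label{lem:rec}
Let $D_k$ be the orthogonal projector onto $\spn\{e_k-e_{k-1}\}$. Put $s_k=1/\ip{e_k}{Me_k}$ and $w_0=-s_0D_0Me_0$. Until termination, the run obeys
\begin{equation}\label{eq:rec}
w_{k+1}=w_k+s_kMe_k,\qquad \delta_k=\|w_{k+1}\|^{-2},\qquad e_{k+1}=e_k-\delta_kw_{k+1}.
\end{equation}
Moreover, $w_k\perp w_{k+1}$ and
\begin{equation}\label{eq:orth}
\ip{e_k}{w_k}=0,\qquad \ip{e_k}{w_{k+1}}=1,\qquad \|e_{k+1}\|^2=\|e_k\|^2-\delta_k .
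\end{equation}
\end{lemma}

\begin{proof}
Assume $w_k=-s_kD_kMe_k$. Then $w_{k+1}=s_k(I-D_k)Me_k$ is orthogonal to $e_k-e_{k-1}$, and these two tensors span the search space in \eqref{eq:proj}. Since $D_ke_k=0$, all assertions at index $k$ follow. Next, $\ip{Me_{k+1}}{e_k}=0$ by \eqref{eq:proj}. If $Me_{k+1}\neq0$, this gives $\ip{Me_{k+1}}{\delta_kw_{k+1}}=-1/s_{k+1}$, which means that $w_{k+1}=-s_{k+1}D_{k+1}Me_{k+1}$.
\end{proof}

\begin{remark}\label{rem:FR}
The relations \eqref{eq:orth} follow from \eqref{eq:rec} for every $w_0\perp e_0$. Lemma~\ref{lem:cons} and Theorems~\ref{thm:closed} and~\ref{thm:rate} are proved in this generality. They therefore cover both the Hestenes--Stiefel and the Fletcher--Reeves form of CG with an arbitrary first descent direction.
\end{remark}

For $z\in\mathbb C$ let $G=(M-zI)^{-1}$, and extend the inner product bilinearly. Define
\begin{equation}\label{eq:XYZ}
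\begin{gathered}
X_k=\ip{e_k}{MGe_k},\qquad Y_k=\tfrac12+z\ip{e_k}{Gw_k},\qquad Z_k=z\ip{w_k}{Gw_k},\\
R_k=Y_k^2-X_kZ_k .
\end{gathered}
\end{equation}
Because $MG=I+zG$, these are rational functions of $z$ with poles only at nonzero eigenvalues of $M$. At $z=\infty$ they equal $0$, $\frac12$, $-\|w_k\|^2$ and $\frac14$.

\begin{lemma}\label{lem:cons}
The function $R=R_k$ does not depend on $k$. Near $z=\infty$, the functions $h_k=X_k/(Y_k+\sqrt R)$, with the principal square root, satisfy
\begin{equation}\label{eq:cf}
\frac1{h_k}+zs_k=\frac1{\delta_k+h_{k+1}}\qquad\text{whenever } Me_k\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_k^+=\frac12+z\ip{e_k}{Gw_{k+1}}$. From $\ip{e_k}{w_k}=0$ we get $\ip{e_k}{MGw_k}=Y_k-\frac12$. Also $\ip{e_k}{M^2Ge_k}=1/s_k+zX_k$. Hence the update of $w_k$ gives
\begin{equation}\label{eq:kick}
Y_k^+=Y_k+zs_kX_k,\qquad Z_{k+1}=Z_k+2zs_kY_k+z^2s_k^2X_k .
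\end{equation}
From $\ip{e_k}{w_{k+1}}=1$ we get $\ip{e_k}{MGw_{k+1}}=Y_k^++\frac12$. Also $\ip{w_{k+1}}{MGw_{k+1}}=1/\delta_k+Z_{k+1}$. Hence the update of $e_k$ gives
\begin{equation}\label{eq:drift}
Y_{k+1}=Y_k^+-\delta_kZ_{k+1},\qquad X_{k+1}=X_k-2\delta_kY_k^++\delta_k^2Z_{k+1}.
\end{equation}
Expanding shows that $R_k=(Y_k^+)^2-X_kZ_{k+1}=R_{k+1}$. Finally,
\[
\frac1{h_k}+zs_k=\frac{Y_k^++\sqrt R}{X_k}=\frac{Z_{k+1}}{Y_k^+-\sqrt R},\qquad
\frac{Y_k^+-\sqrt R}{Z_{k+1}}=\delta_k+\frac{Y_{k+1}-\sqrt R}{Z_{k+1}}=\delta_k+h_{k+1}.
\]
The divisions are valid near infinity, where $Y_k^+-\sqrt R\to-1$ and $Z_{k+1}\to-1/\delta_k$.
\end{proof}

\subsection{Convergence Analysis}

Let $\mathcal P_k$ be the set of real polynomials $P$ of degree at most $k$ with $P(0)=1$. We use the classical theory of CG \cite{HS} in the following form. For a bounded positive definite $M$ with bounded inverse on a real Hilbert space, a run with $w_0=0$ is CG. Its residuals $M^{1/2}e_k$ are mutually orthogonal, and $\|e_k\|=\min_{P\in\mathcal P_k}\|P(M)e_0\|$. Furthermore, for $0<a\le b$,
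\begin{equation}\label{eq:cheb}
\min_{P\in\mathcal P_k}\max_{[a,b]}|P|\le2\rho(b/a)^k,\qquad \rho(\kappa):=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}

Write $X,Y,Z,h$ for the functions with index $0$. Let $\Pi$ be the orthogonal projector onto $\ker M$, and let
\[
E=\text{the closure of }\{t\in\mathbb R: R(t)<0\}.
\]

\begin{theorem}\label{thm:closed}
The set $E$ is empty or a finite union of compact intervals in $(0,\infty)$. There is a positive measure $\sigma$ with compact support in $(0,\infty)$ such that
\begin{equation}\label{eq:sigma}
h(z)=\frac{X(z)}{Y(z)+\sqrt{R(z)}}=\int\frac{t\,d\sigma(t)}{t-z},\qquad z\in\mathbb C\setminus(0,\infty).
\end{equation}
It consists of finitely many atoms and the density $\sigma'(t)=\sqrt{-R(t)}/(\pi t|Z(t)|)$ on $E$. The run converges to $e_\infty=\Pi e_0-h(0)\Pi w_0$, and for every $k\ge0$,
\begin{equation}\label{eq:closed}
\|e_k\|^2-\|e_\infty\|^2=\min_{P\in\mathcal P_k}\int P(t)^2\,d\sigma(t).
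\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: $h$ maps the upper half-plane into itself.} Let $\im z>0$. The matrix
\[
\Lambda=\begin{pmatrix}X&Y\\Y&Z\end{pmatrix}
=\begin{pmatrix}\ip{e_0}{MGe_0}&\ip{e_0}{MGw_0}\\ \ip{e_0}{MGw_0}&\ip{w_0}{MGw_0}\end{pmatrix}
+\begin{pmatrix}0&\frac12\\ \frac12&-\|w_0\|^2\end{pmatrix}
\]
has positive semidefinite imaginary part, since $\im\frac\lambda{\lambda-z}\ge0$ for $\lambda\ge0$. Add $\epsilon/(1-z)$, with $\epsilon>0$, to $X$ and $Z$, and mark the resulting quantities by the subscript $\epsilon$. Then $\im\Lambda_\epsilon$ is positive definite. Simultaneous diagonalization of the real and imaginary parts gives $\det\Lambda_\epsilon=c(a_1+i)(a_2+i)$ with $c>0$ and $a_1,a_2\in\mathbb R$. Hence $R_\epsilon=-\det\Lambda_\epsilon\notin(-\infty,0]$.

The function $\psi_\epsilon=(Y+\sqrt{R_\epsilon})/X_\epsilon$ is therefore analytic, and it solves $X_\epsilon\psi^2-2Y\psi+Z_\epsilon=0$. For real $\psi$ the left side has positive imaginary part, so $\psi_\epsilon$ is never real. Since $\psi_\epsilon\sim-z/(s_0^{-1}+\epsilon)$ at infinity, $\im\psi_\epsilon<0$.

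Let $\epsilon\to0$. Since $R(\infty)=\frac14$, Hurwitz's theorem shows that $R$ also omits $(-\infty,0]$. Thus $\psi_\epsilon\to1/h$. This limit is nonconstant with $\im(1/h)\le0$, so $\im(1/h)<0$ and $\im h>0$.

\emph{Step 2: the measure.} For real $z\le0$ we have $X>0$ and $Z\le0$. If $Z<0$, then $\sqrt R>|Y|$. If $Z=0$, then $w_0=0$ when $z<0$, and $\Pi w_0=0$ when $z=0$, because $zG\to-\Pi$. In both cases $Y=\sqrt R=\frac12$. So $R>0$ and $Y+\sqrt R>0$ on $(-\infty,0]$. This proves the claim about $E$, and shows that $h$ is real and analytic on $(-\infty,0]$.

Also, $h$ is real on the real axis near infinity, analytic there, and $h(\infty)=0$. The Nevanlinna representation theorem now gives \eqref{eq:sigma}. Outside a finite set, $h$ extends continuously from the upper half-plane to the real axis. It is real off $E$, and on $E$ it equals $(Y\pm i\sqrt{-R})/Z$. The Stieltjes inversion formula gives the stated form of $\sigma$.

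\emph{Step 3: comparison with CG.} In $L^2(\sigma)$ let $\widehat M$ be multiplication by $t$, and consider the run with $\widehat e_0=1$ and $\widehat w_0=0$. The proofs of Lemmas~\ref{lem:rec} and~\ref{lem:cons} apply to it for large $|z|$. Here $\widehat R=\frac14$, so $\widehat h_0=\widehat X_0=h$.

Now $h_k$ vanishes identically exactly when $Me_k=0$. Otherwise $h_k\sim-1/(s_kz)$ determines $s_k$. The limit of \eqref{eq:cf} at infinity then determines $\delta_k$, and \eqref{eq:cf} determines $h_{k+1}$. By induction, the two runs have the same $s_k$ and $\delta_k$, and if one terminates, so does the other at the same step. The second run is CG, so
\[
\sum_{j\ge k}\delta_j=\|\widehat e_k\|^2=\min_{P\in\mathcal P_k}\int P^2\,d\sigma .
\]
By \eqref{eq:cheb} this decays geometrically. Since $\|e_{j+1}-e_j\|^2=\delta_j$, the limit $e_\infty$ exists, and \eqref{eq:closed} follows from \eqref{eq:orth}.

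Finally, $\ip{e_k}{Me_k}=\ip{\widehat e_k}{\widehat M\widehat e_k}\to0$, so $e_\infty=\Pi e_\infty$. The formula for $e_\infty$ follows from \eqref{eq:rec}, because $\Pi w_k=\Pi w_0$ and $\sum_j\delta_j=h(0)$.
\end{proof}

For nonempty $E$, let $g_E$ be the Green function of $\overline{\mathbb C}\setminus E$ with pole at infinity. If $E$ has components $[a_1,b_1],\ldots,[a_r,b_r]$ in increasing order, then
\[
g_E(0)=\int_0^{a_1}\frac{|Q(t)|\,dt}{\sqrt{W(t)}},\qquad W(t)=\prod_{j=1}^r(t-a_j)(t-b_j),
\]
where $Q$ is the monic polynomial of degree $r-1$ for which $Q/\sqrt W$ has integral zero over each gap. We use two known facts about finite unions of intervals. The harmonic measure $\omega$ of $\overline{\mathbb C}\setminus E$ at $0$ has a density $\omega'$ that is bounded except for inverse square root singularities at the endpoints \cite{Wi}. By the Totik--Widom bound for residual polynomials \cite{CSZ}, there is a constant $C_E$ with
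\begin{equation}\label{eq:TW}
\min_{P\in\mathcal P_k}\max_E|P|\le C_E\exp(-kg_E(0))\qquad\text{for all }k.
\end{equation}

\begin{theorem}\label{thm:rate}
The run terminates if and only if $R\equiv\frac14$, and this holds if and only if $E$ is empty. Otherwise there are constants $c_1,c_2>0$, depending on the run, such that for all $k$,
\[
c_1\exp(-2kg_E(0))\le\|e_k\|^2-\|e_\infty\|^2\le c_2\exp(-2kg_E(0)).
\]
\end{theorem}

\begin{proof}
If $Me_k=0$, then $X_k=0$ and $Y_k=\frac12+\ip{e_k}{MGw_k}=\frac12$, so $R\equiv\frac14$. If $R\equiv\frac14$, then $E$ is empty. If $E$ is empty, then $\sigma$ has finite support, and the run terminates by \eqref{eq:closed}.

Let $E$ be nonempty. For the upper bound, fix a polynomial of some degree $l$ that equals $1$ at $0$ and vanishes at the atoms of $\sigma$. Multiply it by the polynomial of degree at most $k-l$ from \eqref{eq:TW}, and use the product in \eqref{eq:closed}.

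For the lower bound, let $P\in\mathcal P_k$. The function $\log|P|-kg_E$ is subharmonic on $\overline{\mathbb C}\setminus E$, so $\int\log|P|\,d\omega\ge-kg_E(0)$. Jensen's inequality gives
\[
\int P^2\,d\sigma\ge\int P^2\frac{\sigma'}{\omega'}\,d\omega
\ge\exp\Bigl(\int\log\frac{\sigma'}{\omega'}\,d\omega\Bigr)\exp(-2kg_E(0)).
\]
The last integral is finite, by the bound on $\omega'$ and because $(\sigma')^2$ is a nonzero rational function on $E$.
\end{proof}

The possible loss of acceleration can be bounded by a single number.

\begin{corollary}\label{cor:theta}
Suppose that the tensors $e_0,w_0$ of Lemma~\ref{lem:rec} lie in the range of $M$. Let the nonzero eigenvalues of $M$ lie in $[\mu,L]$, and put $\kappa=L/\mu$ and $\vartheta=\sqrt\mu\,\|e_0\|\,\|M^{-1/2}w_0\|$. Then
\[
\|e_k\|\le2\,\rho\bigl(2(1+4\vartheta)^2\kappa\bigr)^k\,\|e_0\| .
\]
Thus $O((1+\vartheta)\sqrt\kappa\log(2/\epsilon))$ iterations reduce the error by a factor $\epsilon$.
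\end{corollary}

\begin{proof}
Here $e_\infty=0$. By \eqref{eq:cheb} and \eqref{eq:closed}, it suffices to show that $\sigma$ is supported in $[\mu/(1+4\vartheta)^2,\,2L]$.

Let $z=\mu/c^2$ with $c>1+4\vartheta$. On the range of $M$ we have $0\preceq zG\preceq MG\preceq\frac\mu{\mu-z}I$. The Cauchy--Schwarz inequality gives
\[
|Y-\tfrac12|\le\sqrt{XZ}\le\frac{\vartheta\sqrt{\mu z}}{\mu-z}=\frac\vartheta{c-1/c}<\frac14 .
\]
So $Y>0$ and $R>0$, and $h$ is real and analytic at $z$. This gives the left endpoint.

The normalized residuals of the run in $L^2(\sigma)$ form an orthonormal basis in which $\widehat M$ is tridiagonal. Since $w_k\perp w_{k+1}$ in both runs, its diagonal entries are, with $1/\delta_{-1}=0$,
\[
s_k\|\widehat M\widehat e_k\|^2=\frac{1/\delta_k+1/\delta_{k-1}}{s_k}\le\frac{\|w_{k+1}\|^2+\|w_k\|^2}{s_k}=s_k\|Me_k\|^2\le L .
\]
Changing the sign of every second basis vector shows that $2\diag(\widehat M)-\widehat M\succeq0$. Hence $\widehat M\preceq2LI$.
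\end{proof}

\section{Heavy-ball momentum with random blocks and other perturbations}\label{sec:pert}

Let $M$ be a symmetric operator on a finite-dimensional Euclidean space, with spectrum in $[\mu,L]$, $\mu>0$, and let $\kappa=L/\mu$. A \emph{perturbed run} consists of errors $e_k$, search directions $u_k$ and steps $d_k$, with $d_{-1}\perp e_0$, such that
\begin{gather}
d_k\in\spn\{u_k,d_{k-1}\},\qquad e_{k+1}\perp\spn\{u_k,d_{k-1}\},\label{eq:p1}\\
\|u_k-Me_k\|\le\eps_k\mu\|e_k\|,\qquad \|e_k-e_{k+1}-d_k\|\le\eps_k\|d_k\| .\label{eq:p2}
\end{gather}
It stops if $e_k=0$. The first inequality in \eqref{eq:p2} allows a changing block or preconditioner, and the second allows a nonquadratic objective.

\subsection{Convergence Analysis}

Fix $\eta\in(0,1)$ and put
\[
\rho_\eta=\rho\Bigl(\frac{\kappa+\eta}{1-\eta}\Bigr).
\]
In Lemma~\ref{lem:pert} and Theorem~\ref{thm:stable} we scale $M$ and $u_k$ so that $\mu=1$. There $O(x)$ denotes a number or vector of size at most $(2\kappa/\eta)^cx$, where $c$ is an absolute constant. Let $\bar\eps_k=\eps_k+\eps_{k-1}$, with $\eps_{-1}=0$.

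\begin{lemma}\label{lem:pert}
Let $\eps_{k-1},\eps_k\le\frac12$. Put $w_{k+1}=d_k/\ip{e_k}{d_k}$, $\delta_k=\|w_{k+1}\|^{-2}$ and $s_k=1/\ip{e_k}{Me_k}$. Then $\ip{e_k}{w_{k+1}}=1$, $\ip{e_{k+1}}{w_{k+1}}=0$, $\|e_k\|\|w_{k+1}\|=O(1)$, and
\begin{align}
e_{k+1}&=e_k-\delta_kw_{k+1}+O(\eps_k\|e_k\|),\label{eq:pd}\\
w_{k+1}&=w_k+s_kMe_k+O(\bar\eps_k/\|e_k\|).\label{eq:pk}
\end{align}
For $k=0$, \eqref{eq:pk} is asserted only when $d_{-1}=0$, with $w_0=0$.
\end{lemma}

\begin{proof}
Let $y_k=e_k-e_{k+1}$. By \eqref{eq:p1} and \eqref{eq:p2},
\[
\ip{y_k}{u_k}=\ip{e_k}{u_k}\ge\tfrac12\|e_k\|^2,\qquad
\ip{e_k}{d_k}=\ip{y_k}{d_k}=(1+\theta)\|d_k\|^2,\quad|\theta|\le\eps_k .
\]
Hence $\|e_k\|/(8\kappa)\le\|d_k\|\le2\|e_k\|$ and $\delta_kw_{k+1}=(1+\theta)d_k$. This proves everything except \eqref{eq:pk}.

Since $e_k\perp d_{k-1}$, the vector $w_{k+1}$ is the sum of a multiple of $w_k$ and
\[
u_k/\ip{e_k}{u_k}=s_kMe_k+O(\eps_k/\|e_k\|).
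\]
It remains to bound, for $k\geq1$, the component of $w_{k+1}-w_k-s_kMe_k$ along $w_k$. The component of $w_{k+1}$ is $O(\eps_k/\|e_k\|)$, because $y_k\perp d_{k-1}$. By \eqref{eq:pd} at index $k-1$ and $e_k\perp u_{k-1}$,
\begin{align*}
\ip{w_k+s_kMe_k}{\delta_{k-1}w_k}
&=1+s_k\ip{Me_k}{e_{k-1}-e_k}+O(\eps_{k-1}\|e_{k-1}\|/\|e_k\|)\\
&=s_k\ip{e_k}{Me_{k-1}-u_{k-1}}+O(\eps_{k-1}\|e_{k-1}\|/\|e_k\|)\\
&=O(\eps_{k-1}\|e_{k-1}\|/\|e_k\|).
\end{align*}
Multiplying by $1/\|\delta_{k-1}w_k\|=\|w_k\|=O(1/\|e_{k-1}\|)$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:stable}
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(i)] If $d_{-1}=0$ and $\sum_k\eps_k\le(\eta/2\kappa)^C$, then for all $k$,
\begin{equation}\label{eq:acc}
\|e_k\|\le3\rho_\eta^k\|e_0\| .
\end{equation}
\item[(ii)] If $\sum_k\eps_k<\infty$ and the run does not stop, then the functions $R_k$ of \eqref{eq:XYZ} converge to a rational function $R_\infty$, and
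\[
\lim_{k\to\infty}\|e_k\|^{1/k}=\exp(-g_E(0)).
\]
Here $E$ is the closure of $\{t\in\mathbb R:R_\infty(t)<0\}$, and the limit is $0$ if $E$ is empty.
\end{enumerate}
\end{theorem}

\begin{proof}
In part (ii), discard finitely many terms so that $\sum_k\eps_k$ is as small as in part (i). By Lemma~\ref{lem:pert},
\begin{equation}\label{eq:dec}
\|e_k\|^2-\|e_{k+1}\|^2=\delta_k(1+O(\eps_k)),\qquad \|e_k\|^2=O(\delta_k).
\end{equation}
So for large $C$ the norms $\|e_k\|$ decrease to zero.

Let $\mathcal I=\{\infty\}\cup(\mathbb R\setminus(1-\eta,\kappa+\eta))$. This is a connected arc of the extended real line, and $\|MG\|$ and $\|zG\|$ are $O(1)$ on it. The scaling $(e,w)\mapsto(te,w/t)$ does not change $R$, $Y$, $sX$ or $X/\delta$. When examining step $k$ we may therefore assume $\|e_k\|=1$. Then $e_{k+1}$, $w_k$, $w_{k+1}$ and $\delta_k^{\pm1}$ are $O(1)$.

The identities \eqref{eq:kick} need only $\ip{e_k}{w_k}=0$, and \eqref{eq:drift} need only $\ip{e_k}{w_{k+1}}=1$. Both conditions hold exactly. By \eqref{eq:pd} and \eqref{eq:pk}, each of the two updates is within $O(\bar\eps_k)$ of an exact one. Hence, uniformly on $\mathcal I$, the identities \eqref{eq:kick} and \eqref{eq:drift} hold with errors $O(\bar\eps_k)$, and
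\begin{equation}\label{eq:dR}
R_{k+1}=R_k+O(\bar\eps_k).
\end{equation}

\emph{Part (i).} Here $R_0=\frac14$. Put $N_k=Y_{k+1}+X_{k+1}/\delta_k$, with $1/\delta_{-1}=0$ and $N_{-1}=\frac12$. From \eqref{eq:drift},
\[
N_k=X_k/\delta_k-Y_k^++O(\bar\eps_k),\qquad
X_k/\delta_k=X_{k+1}/\delta_k+2Y_{k+1}+\delta_kZ_{k+1}+O(\bar\eps_k).
\]
Together with \eqref{eq:kick} and \eqref{eq:dR}, these give, on $\mathcal I$ and for large $C$,
\begin{gather}
N_k+N_{k-1}=X_k\Bigl(\frac1{\delta_k}+\frac1{\delta_{k-1}}-zs_k\Bigr)+O(\bar\eps_k),\label{eq:N1}\\
N_k^2-\frac{X_kX_{k+1}}{\delta_k^2}=R_{k+1}+O(\bar\eps_k)\ge\frac15 .\label{eq:N2}
\end{gather}
On $\mathcal I$ the operator $MG$ is semidefinite, so $X_kX_{k+1}\ge0$, and $N_k$ has no zero. Since $N_k(\infty)=\frac12$, it is positive. Then \eqref{eq:N2} yields
\[
N_k\ge\frac{\sqrt{X_kX_{k+1}}}{\delta_k}+\frac1{10N_k}.
\]
As $N_k=O(1)$, the last term exceeds the error in \eqref{eq:N1} for large $C$. Therefore
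\begin{equation}\label{eq:super}
X_k\Bigl(\frac1{\delta_k}+\frac1{\delta_{k-1}}-zs_k\Bigr)\ge\frac{\sqrt{X_kX_{k+1}}}{\delta_k}+\frac{\sqrt{X_kX_{k-1}}}{\delta_{k-1}},
\end{equation}
where the last term is absent for $k=0$.

Suppose that $e_0,\ldots,e_{n-1}\ne0$. Let $J_n$ be the symmetric tridiagonal matrix with indices $0,\ldots,n-1$ and entries
\[
J_{kk}=\frac{1/\delta_k+1/\delta_{k-1}}{s_k},\qquad J_{k,k+1}=-\frac1{\delta_k\sqrt{s_ks_{k+1}}}.
\]
With $\phi_k=\sqrt{s_k|X_k|}>0$, inequality \eqref{eq:super} implies
\[
\pm(J_{kk}-z)\phi_k\ge|J_{k,k+1}|\phi_{k+1}+|J_{k,k-1}|\phi_{k-1},
\]
where terms outside the matrix are omitted. The plus sign holds at $z=1-\eta$ and the minus sign at $z=\kappa+\eta$. Gershgorin's theorem, applied to $\diag(\phi)^{-1}J_n\diag(\phi)$ for each of these two values, places the spectrum of $J_n$ in $[1-\eta,\kappa+\eta]$.

The vector with entries $\sqrt{s_0s_k}\sum_{j=k}^{n-1}\delta_j$ solves $J_nx=(1,0,\ldots,0)^T$. Thus $(J_n^{-1})_{00}=s_0\sum_{j<n}\delta_j$. The $k$th CG iterate for this system is the Galerkin solution on the first $k$ coordinates, so its squared energy error is $(J_n^{-1})_{00}-(J_k^{-1})_{00}$. By \eqref{eq:cheb},
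\[
\sum_{j=k}^{n-1}\delta_j\le4\rho_\eta^{2k}\sum_{j=0}^{n-1}\delta_j .
\]
Let $n$ increase to infinity or to the stopping index. Then \eqref{eq:dec} gives \eqref{eq:acc}.

\emph{Part (ii).} The states $\xi_k=(e_k/\|e_k\|,\ \|e_k\|w_k)$ are bounded, so their limit points form a nonempty compact set $\mathcal K$. By \eqref{eq:dR}, $R_k$ converges on $\mathcal I$. Hence all $(e,w)\in\mathcal K$ give the same rational function $R_\infty$. They also satisfy $\|e\|=1$ and $w\perp e$.

Let $\rho_*$ be the claimed limit and fix $\epsilon>0$. For $\xi\in\mathcal K$, let $e_j^\xi$ be the exact solution of \eqref{eq:rec} started at $\xi$. By Remark~\ref{rem:FR} and Theorem~\ref{thm:rate}, there is $n=n(\xi)\geq1$ such that $e_0^\xi,\ldots,e_{n-1}^\xi\ne0$ and $\bigl|\|e_n^\xi\|^{1/n}-\rho_*\bigr|<\epsilon$. These $n$ steps depend continuously on the initial state and on the errors in \eqref{eq:pd} and \eqref{eq:pk}. So
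\[
\bigl|(\|e_{k+n}\|/\|e_k\|)^{1/n}-\rho_*\bigr|<2\epsilon
\]
whenever $k$ is large and $\xi_k$ lies in a suitable open neighborhood of $\xi$.

Finitely many such neighborhoods cover $\mathcal K$, and their union contains $\xi_k$ for all large $k$. The tail of the run thus splits into consecutive segments of bounded length on which the last estimate holds. Since $\|e_k\|$ is decreasing, all limit points of $\|e_k\|^{1/k}$ are within $2\epsilon$ of $\rho_*$.
\end{proof}

The first application is to Algorithm~\ref{alg} with random blocks.

\begin{corollary}\label{cor:random}
Let the nonzero singular values of $\bcirc(\A)$ lie in $[\sqrt\mu,\sqrt L]$. Suppose that, conditionally on the past, each index is missing from $\tau_k$ with probability at most $\nu_k$. Then Algorithm~\ref{alg} satisfies \eqref{eq:acc} for all $k\le n$ with probability at least
\[
1-(2\kappa/\eta)^{C+1}\sum_{k<n}\sqrt{\nu_k}.
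\]
\end{corollary}

\begin{proof}
Let $M$ be the operator of the full block, restricted to its range. We may use the full block from step $n$ on. Put $u_k=M_{\tau_k}e_k$, $d_k=e_k-e_{k+1}$ and $\eps_k=\|u_k-Me_k\|/(\mu\|e_k\|)$. Then \eqref{eq:p1} and \eqref{eq:p2} hold. Moreover,
\[
\|u_k-Me_k\|^2\le L\sum_{j\notin\tau_k}\|(\A_{:,j,:})^T*e_k\|^2,
\]
and the right side has conditional expectation at most $\nu_kL^2\|e_k\|^2$. So $\mathbb E\eps_k\le\kappa\sqrt{\nu_k}$. Apply Markov's inequality and Theorem~\ref{thm:stable}(i).
\end{proof}

\begin{remark}
To reach accuracy $\epsilon$ in $O(\sqrt\kappa\log(2/\epsilon))$ iterations, each block may thus omit a random fraction $1/\mathrm{poly}(\kappa,\log(2/\epsilon))$ of the slices, independently of the dimensions. We have not optimized the polynomial.
\end{remark}

The uniformity in $k$ is essential for nonlinear problems.

\begin{corollary}\label{cor:nonlinear}
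Let $x_*$ be a minimizer of $f:\mathbb R^m\to\mathbb R$ such that $f(x)\to f(x_*)$ implies $x\to x_*$. Near $x_*$, let $\nabla^2f$ and a matrix function $T$ be Lipschitz continuous. Let $H=\nabla^2f(x_*)$ and $T(x_*)$ be symmetric positive definite, and let $\kappa$ be the ratio of the extreme eigenvalues of $T(x_*)H$. Suppose that $x_{-1}=x_0$ and that $x_{k+1}$ minimizes $f$ over
\[
x_k+\spn\{T(x_k)\nabla f(x_k),\ x_k-x_{k-1}\}.
\]
If $x_0$ is sufficiently close to $x_*$, then for all $k$,
\[
f(x_k)-f(x_*)\le10\rho_\eta^{2k}\,(f(x_0)-f(x_*)).
\]
For any start from which $x_k\to x_*$ without termination, $\|x_k-x_*\|^{1/k}$ converges to the limit described in Theorem~\ref{thm:stable}(ii).
\end{corollary}

\begin{proof}
Put $M=H^{1/2}T(x_*)H^{1/2}$ and
\[
e_k=H^{-1/2}\nabla f(x_k),\qquad u_k=H^{1/2}T(x_k)\nabla f(x_k),\qquad d_k=H^{1/2}(x_k-x_{k+1}).
\]
Since $f(x_k)$ decreases, iterates that come close enough to $x_*$ stay close. There \eqref{eq:p1} is the optimality condition of the plane search. Also $e_k-e_{k+1}=H^{-1/2}\bar HH^{-1/2}d_k$, where $\bar H$ is the mean Hessian on the segment from $x_k$ to $x_{k+1}$. So \eqref{eq:p2} holds with $\eps_k$ a constant multiple of $\|x_k-x_*\|+\|x_{k+1}-x_*\|$.

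Comparison with a short step along $-T(x_k)\nabla f(x_k)$ shows that $f(x_k)-f(x_*)$ decreases at least geometrically. Hence $\sum_k\eps_k$ is at most a constant times $\|x_0-x_*\|$. Finally, $f(x_k)-f(x_*)=(\frac12+o(1))\|e_k\|^2$ as $x_k\to x_*$. The first claim follows from Theorem~\ref{thm:stable}(i), and the second from part (ii) applied to a tail of the sequence.
\end{proof}

The size of the neighborhood depends on $\eta$ and on the quantities in the hypotheses. The dimension does not enter, and no restart is needed.

Now let $A$ be a symmetric matrix with simple smallest eigenvalue $\lambda_1$, and let $T_0$ be a symmetric positive definite preconditioner. Write $\lambda(y)=y^TAy/y^Ty$. The locally optimal preconditioned CG method \cite{Kn} starts with $y_{-1}=y_0$ and lets $y_{k+1}$ minimize $\lambda$ over
\[
\spn\{y_k,\ T_0(Ay_k-\lambda(y_k)y_k),\ y_{k-1}\}.
\]

\begin{corollary}\label{cor:eig}
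Let $\kappa$ be the ratio of the extreme nonzero eigenvalues of $T_0(A-\lambda_1I)$. If $\lambda(y_0)$ is sufficiently close to $\lambda_1$, then for all $k$,
\[
\lambda(y_k)-\lambda_1\le10\rho_\eta^{2k}\,(\lambda(y_0)-\lambda_1).
\]
\end{corollary}

\begin{proof}
Let $v$ be a unit eigenvector for $\lambda_1$. A vector whose Rayleigh quotient is below the second eigenvalue can be scaled to $y=v+x$ with $x\perp v$. On $v^\perp$ put
\[
f(x)=\lambda(v+x)=\lambda_1+\frac{x^T(A-\lambda_1I)x}{1+\|x\|^2}.
\]
This function satisfies the hypotheses of Corollary~\ref{cor:nonlinear}, with $x_*=0$ and $H=2(A-\lambda_1I)$ on $v^\perp$.

Let $B=I-yv^T$, which maps into $v^\perp$. The residual $r=Ay-\lambda(y)y$ is orthogonal to $y$, and its component in $v^\perp$ is $\frac12\|y\|^2\nabla f(x)$. Hence $r=\frac12\|y\|^2B^T\nabla f(x)$. The trial space at $y=y_k$ meets $v+v^\perp$ in
\[
y_k+\spn\{BT_0r,\ x_k-x_{k-1}\}.
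\]
So the method is the plane search of Corollary~\ref{cor:nonlinear} with $T(x)=BT_0B^T$. The eigenvalues of $T(0)H$ on $v^\perp$ are twice the nonzero eigenvalues of $T_0(A-\lambda_1I)$.
\end{proof}

This $\kappa$ is the condition number that governs preconditioned CG for $(A-\lambda_1I)y=0$ with $\lambda_1$ known, which is the benchmark proposed in \cite{Kn}. Table~\ref{tab} collects the results.

\begin{table}[htbp]
\centering\small
\caption{Convergence factors of minimal residual momentum.}\label{tab}
\begin{tabular}{lll}
\toprule
Setting & Convergence factor & Result\\
\midrule
Fixed block, any momentum & exactly $\exp(-g_E(0))$ & Theorem~\ref{thm:rate}\\
The same, data in the range of $M$ & at most $\rho(2(1+4\vartheta)^2\kappa)$ & Corollary~\ref{cor:theta}\\
Summable perturbations & exactly $\exp(-g_E(0))$ & Theorem~\ref{thm:stable}(ii)\\
Small sum, zero initial momentum & at most $\rho_\eta$ & Theorem~\ref{thm:stable}(i)\\
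\bottomrule
\end{tabular}
\end{table}

\section{Examples}\label{sec:ex}

All examples are computed exactly and have $n_3=1$.

\begin{example}
The order of the iteration count in Corollary~\ref{cor:theta} is sharp. Let $\A=\diag(\sqrt\mu,\sqrt L)$ with $\kappa\ge9$ and $p=2$. Use the full block, and identify each row of $e_k$ with a complex number. Choose $m$ between the harmonic and the geometric mean of $\lambda_1=\mu$ and $\lambda_2=L$. Choose $c_1,c_2>0$ with $c_1^2+c_2^2=1$ and $c_1^2\mu+c_2^2L=m$, and put
\[
K=\frac{c_1^2\mu^2+c_2^2L^2}{m^2}=1+\frac{(m-\mu)(L-m)}{m^2},\qquad\beta=\frac{K-1}{K+1},\qquad\alpha=\frac{1-\beta}m .
\]
Let $\zeta_j$ be a root of $\zeta^2-(1+\beta-\alpha\lambda_j)\zeta+\beta$. The two discriminants are nonpositive exactly when $m(m+\mu)\le2\mu L\le m(m+L)$, which holds. So $|\zeta_j|^2=\beta$.

The sequence $e_k=(c_1\zeta_1^k,c_2\zeta_2^k)$ obeys the heavy-ball recurrence with parameters $\alpha,\beta$. It satisfies $\ip{e_{k+1}}{Me_k}=0$ and $\ip{e_{k+1}}{e_k}=\|e_{k+1}\|^2$. Hence it is a run, with $\|e_k\|^2=\beta^k$.

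By \eqref{eq:rec} and \eqref{eq:orth}, $\|M^{-1/2}w_k\|^2$ increases by $s_k$ in each step. Here it is also multiplied by $1/\beta$, so $\vartheta^2=\mu(K-1)/(2m)$. Both $K$ and $(1+\vartheta)\sqrt\kappa$ are therefore of order $L/m$, and so is the number of iterations per digit. As $m$ varies, this covers all orders from $\sqrt\kappa$ to $\kappa$.
\end{example}

\begin{example}
On a proper block, the pseudoinverse update and the limit of the momentum-free iteration both equal $\Pi e_0$. The limit with momentum can be much better or much worse.

(a) Suppose that $Me_{-1}=0$, and that one step on another block gives $e_0=e_{-1}-d$ with $Md\ne0$. Then $w_0=d/\|d\|^2$, and
\[
Y=\frac12-\frac X{\|d\|^2},\qquad Z=\frac X{\|d\|^4}-\frac1{\|d\|^2},\qquad R\equiv\frac14 .
\]
The run terminates at $e_\infty=e_{-1}-\|d\|^2\,\Pi d/\|\Pi d\|^2$. Relative to $e_{-1}$, the squared error has fallen by $\|d\|^4/\|\Pi d\|^2$. With the pseudoinverse it falls by less than $2\|d\|^2$.

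(b) Let $M=\diag(\mu,L,0)$ with $\mu<L$. Let $e_0$ be a unit vector in the range of $M$ with $\ip{e_0}{Me_0}=2\mu L/(\mu+L)$. Then $s_0Me_0=e_0+\sqrt{K-1}\,v_1$, where $v_1\perp e_0$ is a unit vector and $K=(\kappa+1)^2/(4\kappa)$. Take the momentum parallel to $v_1+v_2$, where $v_2$ is a unit vector in $\ker M$. Then $X(0)=1$, $Y(0)=\frac12$ and $Z(0)=-(K-1)/4$. So $h(0)=2/(1+\sqrt K)$ and
\[
\|e_\infty\|=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\text{whereas}\qquad\Pi e_0=0 .
\]
Every step is at least as good as the momentum-free step from the same point, yet for large $\kappa$ the whole run hardly reduces the error.
\end{example}

\begin{example}\label{ex:balanced}
Corollary~\ref{cor:random} does not extend to balanced partitions. Let $p=1$, $q\ge7$ and $0<\mu<1$. Let the blocks be $q$ unit columns with $\ip{a_i}{a_j}=-(1-\mu)/(q-1)$ for $i\ne j$. The smallest eigenvalue of their Gram matrix is $\mu$, and $\kappa\le7/(6\mu)$. Start Algorithm~\ref{alg} at the unit vector $e_0=\sum_ja_j/\sqrt{q\mu}$, for which $\ip{a_j}{e_0}=\sqrt{\mu/q}$.

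A nonzero step with column $i$ has the unit direction $r=(a_i-\gamma r')/\sqrt{1-\gamma^2}$, where $\gamma=\ip{a_i}{r'}$. Here $r'$ is zero if there was no nonzero step immediately before. Otherwise it is the direction of that step, which used a column $i'\ne i$. We claim that
\[
|\ip{a_j}r|\le\tfrac12\quad(j\ne i),\qquad \ip{a_i}r\ge\tfrac{\sqrt3}2,\qquad|\ip{e_0}r|\le3\sqrt{\mu/q}.
\]
These hold if $r'=0$. If they hold for $r'$, then $|\gamma|\le\frac12$, which gives the second. The third follows from $\frac2{\sqrt3}(1+\frac32)<3$. The first follows from $\frac2{\sqrt3}(\frac16+\frac14)<\frac12$ when $j\ne i'$, and from $r\perp r'$ and $\ip{a_{i'}}{r'}\ge\frac{\sqrt3}2$ when $j=i'$.

The squared step lengths sum to at most $1$, so $\|e_k\|\ge\ip{e_k}{e_0}\ge1-3\sqrt{k\mu/q}$. For every sequence of blocks, halving the error therefore takes at least $q\kappa/42$ iterations.
\end{example}

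\section{Conclusion}\label{sec:con}

Minimal residual momentum on a fixed block conserves a rational function. This function and the initial data give the limit of the iteration, its error at every step and its exact convergence factor. A wrong momentum is thus never forgotten, but its effect does not grow either. For this reason the CG bound survives perturbations with a small sum for all time, which proves acceleration for nearly full random blocks and local acceleration for unrestarted plane search and the locally optimal eigensolver. The exact rate under independent sampling from a general partition is not determined here, and the block version of the eigensolver is not treated.

\end{document}
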